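\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\aG}{\alpha_{\mathrm{G}}}
\newcommand{\aP}{\alpha_{\mathrm{P}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Unbiased Private Mean Estimation with a Random Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikolov and Tang showed that an unbiased differentially private estimator of a mean from $n$ samples cannot do much better than adding correlated Gaussian noise, even when the biased projection mechanism is far more accurate. We ask what happens if the number of samples is random and only its expectation is bounded by $n$. Most of the gap then disappears. If the error of the best Gaussian mechanism is $\kappa\ge2$ times the guarantee of the projection mechanism, then an exactly unbiased mechanism loses only a factor $O(\sqrt{\log\kappa})$, apart from a sampling term. For moment tensors and marginals we prove a matching lower bound under concentrated differential privacy, valid for all stopping rules. For fixed $\ell\ge2$, estimating the $\ell$-th moment tensor in dimension $d$ without bias and with constant error takes $\Theta(\sqrt d\log d/\eps)$ samples in expectation, against $\Theta(d^{\ell/2}/\eps)$ when the sample size is fixed.

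Under pure differential privacy we determine the expected sample complexity of unbiased mean estimation on every compact domain, up to polylogarithmic factors, in terms of local Gaussian widths. We also show that the bound of Nikolov and Tang then continues to hold, at every distribution, once $n$ is replaced by the root mean square of the sample size.
\end{abstract}

\section{Introduction}

In classical statistics, the sample size of an unbiased estimator need not be fixed in advance. Haldane's inverse sampling scheme~\cite{Hal45}, for example, estimates a frequency by sampling until a prescribed number of successes is seen. In regular problems this freedom does not lower the information bound: Wolfowitz~\cite{Wol47} showed that the Cram\'er--Rao inequality holds for sequential estimators, with the expected sample size in place of the sample size. In this paper we show that the situation is very different under differential privacy.

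We consider estimating the mean $\mu(P)$ of an unknown distribution $P$ on a compact domain $K\subseteq\R^d$ of diameter $R>0$. Throughout, the privacy parameter $\eps$ lies in $(0,1]$. For $p\in[2,\infty]$, Nikolov and Tang~\cite{NT24} defined
\[
\Gamma_p(K):=\inf\Big\{\sqrt{\tr_{p/2}(AA^T)}:\ K+v\subseteq AB_2^d \text{ for some } v\in\R^d\Big\},
\]
where $\tr_q$ is the $\ell_q$ norm of the diagonal of a matrix. Under $\frac{\eps^2}{2}$-zero concentrated differential privacy (zCDP), adding the best Gaussian noise to the mean of $n$ records introduces $\ell_2$ error of order
\[
\aG:=\frac{\Gamma_2(K)}{\eps n}.
\]
They proved that no unbiased mechanism does substantially better. Biased mechanisms can do much better. The projection mechanism~\cite{NTZ13,DNT15} adds spherical Gaussian noise and projects the result onto the convex hull of $K$. It introduces error at most
\[
\aP:=\sqrt{\frac{R\,w(K)}{\eps n}},\qquad\text{where}\quad w(K):=\E\sup_{x\in K}\ip{G}{x}
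\]
and $G$ is a standard Gaussian vector. For $\ell$-th moment tensors of points in the unit ball, $\aG$ is of order $d^{\ell/2}/(\eps n)$, while $\aP$ is of order $d^{1/4}/\sqrt{\eps n}$.

The lower bounds of~\cite{NT24} concern mechanisms that read exactly $n$ records. We study the following larger class.

\begin{definition}
A \emph{sequential mechanism} $\mech$ reads records $x_1,x_2,\ldots\in K$ one at a time. It stops after some number $N\ge0$ of records and outputs $Y\in\R^d$. The decision to stop may depend on its internal randomness and on the records read so far. We call $\omega:=(N,Y)$ the \emph{transcript}, with $\omega:=\infty$ if $\mech$ never stops. The mechanism satisfies a privacy definition if its transcript does, where two infinite sequences are neighbors if they differ in one record.

For i.i.d.\ records from $P$, let $\err_p(\mech,P):=(\E_P\|Y-\mu(P)\|_p^2)^{1/2}$. The \emph{error} of $\mech$ is $\err(\mech):=\sup_P\err_2(\mech,P)$, and its \emph{cost} is $\sup_P\E_PN$. It is \emph{unbiased} if, for every $P$ on $K$, it stops almost surely and $\E_PY=\mu(P)$.
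\end{definition}

We include $N$ in the transcript because the number of people who were sampled can be observed. We call a private mechanism \emph{non-adaptive} if $N$ is independent of the records and the privacy guarantee holds conditionally on each value of $N$. All the mechanisms we construct are non-adaptive. We address two questions.
\begin{enumerate}
\item What is the smallest error of an unbiased private mechanism of cost $n$?
\item If it is not governed by $\Gamma_2(K)$, what does $\Gamma_2(K)$ measure when the sample size is random?
\end{enumerate}

Our first theorem reduces the factor $\kappa=\aG/\aP$ that is lost to unbiasedness to $\sqrt{\log\kappa}$.

\begin{theorem}\label{thm:ub}
Let $n\ge3$, $\kappa:=\aG/\aP$ and $L:=\log(2+\kappa)$. There is a non-adaptive unbiased $\frac{\eps^2}{2}$-zCDP mechanism $\mech$ with
\[
\E N\le n,\qquad \E N^2\lesssim n^2\Big(1+\frac{\kappa^2}{L}\Big),\qquad
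\err(\mech)\lesssim \aP\sqrt L+\frac{RL}{\sqrt n}.
\]
\end{theorem}

Here $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$. The second term of the error comes from sampling, and is dominated by the first when $w(K)\ge\eps RL$. As usual, dividing $\eps$ by $O(\sqrt{\log(1/\delta)})$ gives an $(\eps,\delta)$-differentially private mechanism.

The factor $\sqrt L$ is optimal, already for the two applications studied in~\cite{NT24}. Scaled to lie in the unit ball, the domains of moment tensors and of $\ell$-way marginals are
\[
K^{\mathrm{ten}}_{d,\ell}:=\{x^{\otimes\ell}:x\in B_2^d\},\qquad
K^{\mathrm{marg}}_{d,\ell}:=\{d^{-\ell/2}(x,\mathbf 1-x)^{\otimes\ell}:x\in\{0,1\}^d\}.
\]

\begin{theorem}\label{thm:tensor}
For each $\ell\ge2$ there is a $c_\ell>0$ such that the following holds. Let $K$ be $K^{\mathrm{ten}}_{d,\ell}$ or $K^{\mathrm{marg}}_{d,\ell}$, and let $\sqrt d\le\eps n\le c_\ell d^{\ell-1/2}$. Up to factors depending only on $\ell$, the smallest error of an unbiased sequential $\frac{\eps^2}{2}$-zCDP mechanism of cost at most $n$ is
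\[
\sqrt{\frac{\sqrt d}{\eps n}\,\log\frac{d^{\ell-1/2}}{\eps n}}.
\]
The lower bound also holds under $(\eps,\delta)$-differential privacy with $\delta\le\eps/d$.
\end{theorem}

The mechanism of Theorem~\ref{thm:ub} occasionally reads many more than $n$ records. Our answer to the second question explains why: $\Gamma_p(K)$ controls the \emph{second} moment of the sample size.

\begin{theorem}\label{thm:second}
Let $\mech$ be an unbiased sequential mechanism with finite error. Suppose that it is either $\eps$-differentially private, or non-adaptive and $\frac{\eps^2}{2}$-zCDP. Then, for every distribution $P$ on $K$ and every $p\in[2,\infty]$,
\[
\err_p(\mech,P)\ge\frac{\Gamma_p(K)}{2\eps\sqrt{\E_PN^2}}.
\]
\end{theorem}

In particular, a non-adaptive mechanism with error $O(\aP\sqrt L)$ needs $\E N^2\gtrsim n^2\kappa^2/L$. This matches the second moment in Theorem~\ref{thm:ub} when $\kappa\ge1$.

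Under pure differential privacy we can answer the first question for every domain. Let $\bar K$ be the convex hull of $K$, and define
\[
w(K,r):=\sup_{x\in\bar K}w\big(\bar K\cap(x+rB_2^d)\big),\qquad
k(K,\alpha):=\sup_{r\ge\alpha}\frac{w(K,r)^2}{\alpha r}.
\]
Let $n^*(K,\eps,\alpha)$ be the infimum of the costs of unbiased sequential $\eps$-differentially private mechanisms with error at most $\alpha$.

\begin{theorem}\label{thm:pure}
For every $K$ and every $\alpha>0$,
\begin{equation}\label{eq:global}
n^*(K,\eps,\alpha)\lesssim\frac{w(K)^2\log(2d)}{\eps\alpha^2},
\end{equation}
and
\begin{equation}\label{eq:local}
\frac{R^2}{\alpha^2}+\frac{k(K,\alpha)}{\eps}\ \lesssim\ n^*(K,\eps,\alpha)\ \lesssim\
\frac{R^2}{\alpha^2}+\frac{k(K,\alpha)}{\eps}\log^5\Big(2d+\frac{dR}{\alpha}\Big).
\end{equation}
\end{theorem}

The logarithm in \eqref{eq:global} is necessary. We show this for histograms, where $w(K)^2\lesssim\log d$.

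\begin{theorem}\label{thm:hist}
Let $K=\{e_1,\ldots,e_d\}$ with $d$ large enough, and let $\log d\le\eps n\le\sqrt d$. The smallest error of an unbiased sequential $\eps$-differentially private mechanism of cost at most $n$ is $\Theta(\log(d)/\sqrt{\eps n})$.
\end{theorem}

With a fixed sample size, the error for histograms is $\gtrsim\sqrt d/(\eps n)$, since $\Gamma_2(K)\gtrsim\sqrt d$. A random sample size thus improves the dependence on $d$ exponentially.

Removing bias with a randomly truncated telescoping sum is a well-known idea in simulation~\cite{McL11,RG15}, and we use the version of Blanchet and Glynn~\cite{BG15}. The closest earlier work in privacy is by Ghazi, Guzm\'an, Kamath, Kumar and Manurangsi~\cite{GGKKM24}. They apply this idea, with random batch sizes, to private mean estimators for sparse gradients, and reduce the bias to that of a full-batch estimator. They also suggest that bias reduction can amortize, within an iterative method, the errors forced by the negative results of~\cite{KMRSSU23,NT24}. Our mechanisms are exactly unbiased and work on any domain. Our main contributions are the analysis that gives $\sqrt L$, where a level-by-level analysis gives $L$, and lower bounds that hold for all unbiased sequential mechanisms, whether or not they use telescoping.

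Gaussian width also appears in the theory of biased mechanisms with a fixed sample size, both in lower bounds~\cite{KN17} and in upper bounds. Nikolov~\cite{Nik23} achieved sample complexity $O(w(K)^2/(\eps\alpha^2))$ under pure privacy using a random projection. Inequality \eqref{eq:global} attains this bound without bias, at the price of one logarithm. It is asked in \cite[Section 3]{Nik23} whether the random projection can be avoided by a suitable choice of noise. Lemma~\ref{lm:noise} below provides such noise.

We note three limits of our results. The characterization for every domain is only for pure privacy, and is not tight up to constants. Under approximate privacy our upper and lower bounds differ in their dependence on $\delta$. Finally, we make no claims about running time.

\paragraph{Techniques.}
The Fisher information that a private mechanism can extract from $t$ records grows like $\eps^2t^2$, which is superlinear in $t$. This is the source of the second moment in Theorem~\ref{thm:second}, and the reason why rare large samples are useful. Our mechanism telescopes projection mechanisms on samples of doubling sizes, and ends with an unbiased Gaussian mechanism. The main point of the analysis is that no single distribution can be a worst case for the projection mechanism at many sample sizes at once. We prove this by extending an integral identity for Gaussian width, due to Pathak and Zhivotovskiy~\cite[Theorem 2.2]{PZ26} (see also Zadik~\cite{Zad26}), to an empirical mean that changes with the sample size.

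For the matching lower bound we use a domain made of orthogonal cells. Block constructions are common in private lower bounds~\cite{BUV14,GGKKM24}. Here we give the cells probabilities at $\Theta(L)$ different scales. A run with $N$ records reveals little about cells that are too rare for that $N$, and an unbiased mechanism must compensate by inflating its output on the runs that do reveal them. Each scale then needs its own share of $\E N$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\mu(X)$ for the mean of a dataset $X$. The map $\Pi$ is the Euclidean projection onto $\bar K$. We set $D:=\bar K-\bar K$, and write $h_D(z):=\max_{v\in D}\ip{z}{v}$ and $\|z\|_D:=\inf\{s\ge0:z\in sD\}$. The expression $\E[W;S]$ means $\E[W\mathbf 1_S]$. Logarithms are natural unless a base is shown.

\section{Unbiased Projection Mechanisms}

In this section we prove Theorem~\ref{thm:ub} and inequality \eqref{eq:global}.

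\subsection{Preliminaries}

Let $Q,Q'$ range over the output distributions of a mechanism on neighboring inputs. The mechanism is $(\eps,\delta)$-differentially private if $Q(S)\le e^\eps Q'(S)+\delta$ for all events $S$, and $\eps$-differentially private if this holds with $\delta=0$. It is $\rho$-zCDP if
\begin{equation}\label{eq:zcdp}
\int\Big(\frac{dQ}{dQ'}\Big)^s\,dQ\le e^{s(s+1)\rho}\qquad\text{for all }s>0.
\end{equation}
These definitions are preserved by post-processing and by data-independent mixtures, and their parameters add under composition. Under $\rho$-zCDP, inputs that differ in $g$ records satisfy \eqref{eq:zcdp} with $g^2\rho$ in place of $\rho$. Adding $\sigma G$ to a function of $\ell_2$ sensitivity $\Delta$ gives $\frac{\Delta^2}{2\sigma^2}$-zCDP. See~\cite{BS16} for the facts about zCDP.

We use three standard properties of the Gaussian width of a bounded set $T$~\cite[Chapter 7]{Ver18}. The diameter of $T$ is $\lesssim w(T)$. A $\lambda$-Lipschitz image of $T$ has Gaussian width at most $\lambda w(T)$. By Sudakov's inequality, $T$ can be covered by at most $\exp(Cw(T)^2/r^2)$ balls of radius $r$ with centers in $T$. We also use Vitale's inequality~\cite{Vit96},
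\begin{equation}\label{eq:vitale}
\E\exp\Big(\sup_{v\in T}\big(\ip{G}{v}-\tfrac12\|v\|^2\big)\Big)\le e^{w(T)}.
\end{equation}

To treat pure and concentrated privacy together, we fix one of the two notions. We say that a mechanism is \emph{$\eta$-private} if it is $\eta$-differentially private or $\frac{\eta^2}{2}$-zCDP, respectively. A random vector $Z$ is \emph{admissible} if $X\mapsto\mu(X)+Z/(\eta t)$ is $\eta$-private on $K^t$ for all $t\ge1$ and $\eta>0$.

\subsection{Removing the Bias}

Fix integers $t_0,J\ge1$, and let $t_j:=2^jt_0$. Given a mechanism $\mech_j$ on $K^{t_j}$ and a distribution $P$, we write
\[
e_j^2:=\E\|\mech_j(X)-\mu(X)\|^2,\qquad X\sim P^{t_j}.
\]
The next lemma is the construction of~\cite{BG15}, with an unbiased last level.

\begin{lemma}\label{lm:telescope}
Suppose that $\mech_0,\ldots,\mech_J$ are $\frac\eps2$-private, that each $e_j$ is finite, and that $\E\mech_J(X)=\mu(X)$ for all $X$. Then there is a non-adaptive unbiased $\eps$-private mechanism $\mech$ with $\E N\le3t_0$ and $\E N^2\lesssim2^Jt_0^2$ such that, for every $P$,
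\[
\err_2(\mech,P)^2\lesssim\frac{R^2}{t_0}+J\sum_{j=0}^{J-1}2^je_j^2+2^Je_J^2.
\]
\end{lemma}

\begin{proof}
Let $q_j:=2^{-j}/J$ for $1\le j<J$, and $q_J:=2^{-J}$. Draw an index $I$ that equals $j$ with probability $q_j$, and $0$ with the remaining probability. Read $t_0$ records, and let $Y_0$ be the output of $\mech_0$ on them. If $I=0$, output $Y_0$. If $I=j\ge1$, read a further dataset $X$ of $t_j$ records, split it into halves $X'$ and $X''$, and output $Y_0+\Delta_j/q_j$, where
\[
\Delta_j:=\mech_j(X)-\tfrac12\big(\mech_{j-1}(X')+\mech_{j-1}(X'')\big).
\]
Each record is used at most twice, so the mechanism is $\eps$-private given $I$. We have $\E N=t_0+\sum_jq_jt_j\le3t_0$ and $N\le(2^J+1)t_0$, which gives both moment bounds. The expected output is $\E Y_0+\sum_j\E\Delta_j$. This telescopes to the expected output of $\mech_J$, which is $\mu(P)$.

Since $\mu(X)=\frac12(\mu(X')+\mu(X''))$, we have $\E\|\Delta_j\|^2\le2e_j^2+2e_{j-1}^2$. The correction is independent of $Y_0$, so
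\[
\err_2(\mech,P)^2\le\E\|Y_0-\mu(P)\|^2+\sum_{j=1}^J\frac{\E\|\Delta_j\|^2}{q_j}.
\]
The first term is at most $2e_0^2+2R^2/t_0$, and the lemma follows.
\end{proof}

\subsection{The Projection Mechanism at All Sample Sizes}

Let $\mech_j$ be the projection mechanism with noise $Z/(\eta t_j)$. Its usual analysis gives $t_je_j^2\le\E h_D(Z)/\eta$ for each $j$. We show that, up to a sampling term, a bound of the same order holds for the sum over all $j$.

\begin{lemma}\label{lm:cumulative}
Let $Z$ be a random vector independent of the records, with $\E h_D(Z)<\infty$, and let $\mech_j(X):=\Pi(\mu(X)+Z/(\eta t_j))$. For every $P$,
\[
\sum_{j=0}^{J-1}t_je_j^2\le\frac{4\,\E h_D(Z)}{\eta}+JR^2.
\]
\end{lemma}

\begin{proof}
For $s>0$ and $m\in\bar K$, define
\[
\Phi_s(m):=\max_{x\in\bar K}\Big(\ip{Z}{x-m}-\frac s2\|x-m\|^2\Big).
\]
Then $0\le\Phi_s(m)\le h_D(Z)$. Completing the square shows that the maximum is attained at $x=\Pi(m+Z/s)$. Using this point in the definition of $\Phi_{s/2}$ gives
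\begin{equation}\label{eq:halve}
\Phi_{s/2}(m)\ge\Phi_s(m)+\frac s4\|\Pi(m+Z/s)-m\|^2.
\end{equation}

Let $m_j$ be the mean of $t_j$ samples from $P$, and let $s_j:=\eta t_j$. The function $\Phi_s(m)+\frac s2\|m\|^2$ is a maximum of affine functions of $m$, so it is convex. Since $m_{j+1}$ is the average of two copies of $m_j$,
\begin{equation}\label{eq:jensen}
\E\Phi_{s_j}(m_{j+1})\le\E\Phi_{s_j}(m_j)+\frac{s_j}{2}\big(\E\|m_j\|^2-\E\|m_{j+1}\|^2\big)
\le\E\Phi_{s_j}(m_j)+\frac{\eta R^2}{4}.
\end{equation}
The last step uses $\E\|m_j\|^2-\E\|m_{j+1}\|^2=\E_{x\sim P}\|x-\mu(P)\|^2/(2t_j)$.

Set $a_j:=\E\Phi_{s_j/2}(m_j)$. As $s_{j+1}/2=s_j$, inequalities \eqref{eq:halve} and \eqref{eq:jensen} give
\[
a_{j+1}\le a_j-\frac{\eta}{4}t_je_j^2+\frac{\eta R^2}{4}.
\]
We sum over $j$, and use $a_0\le\E h_D(Z)$ and $a_J\ge0$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $Z$ and $Z'$ be admissible, with $\E Z'=0$. There is a non-adaptive unbiased $\eps$-private mechanism $\mech$ with $\E N\le3t_0$, $\E N^2\lesssim2^Jt_0^2$, and
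\[
\err(\mech)^2\lesssim\frac{J\,\E h_D(Z)}{\eps t_0}+\frac{J^2R^2}{t_0}+\frac{\E\|Z'\|^2}{2^J\eps^2t_0^2}.
\]
\end{corollary}

\begin{proof}
Take $\eta=\eps/2$. Apply Lemma~\ref{lm:telescope} to the mechanisms of Lemma~\ref{lm:cumulative} for $j<J$, and to $\mech_J(X):=\mu(X)+Z'/(\eta t_J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The noise $Z:=RG$ is admissible for zCDP, and $\E h_D(Z)=2Rw(K)$. Choose $A$ and $v$ with $K+v\subseteq AB_2^d$ and $\tr(AA^T)\le2\Gamma_2(K)^2$. The noise $Z':=2AG$ is also admissible; this is the general Gaussian mechanism of~\cite{NT24}. Apply Corollary~\ref{cor:main} with $t_0:=\lfloor n/3\rfloor$ and $J:=\lceil\log_2(2+\kappa^2/L)\rceil\lesssim L$. The three terms are, up to constants, at most $L\aP^2$, $L^2R^2/n$, and $\aG^2L/\kappa^2=L\aP^2$.
\end{proof}

\subsection{A Mechanism for Pure Differential Privacy}

For pure privacy we need admissible noise for which $\E h_D(Z)$ is small. We replace the Gaussian log-density by its Lipschitz envelope with respect to $\|\cdot\|_D$. Envelopes of densities are also used in extension theorems for private algorithms~\cite{BCSZ18}.

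\begin{lemma}\label{lm:noise}
There is a $Z$ that is admissible for pure differential privacy and has $\E h_D(Z)\lesssim w(K)^2$.
\end{lemma}

\begin{proof}
Let $\sigma:=2w(D)=4w(K)$, and define
\[
f(z):=\min_{u\in\operatorname{span}D}\Big(\|u\|_D+\frac{\|z-u\|^2}{2\sigma^2}\Big).
\]
Let $u(z)$ be the unique minimizer. For an integer $i\ge1$, let $S_i:=\{z:i-1\le\|u(z)\|_D<i\}$. On $S_i$ we have $f(z)\ge i-1+\dist(z,iD)^2/(2\sigma^2)$. By \eqref{eq:vitale},
\[
\frac{1}{(2\pi\sigma^2)^{d/2}}\int_{S_i}e^{-f}\le e^{1-i}\,\E\exp\Big(\sup_{v\in(i/\sigma)D}\big(\ip{G}{v}-\tfrac12\|v\|^2\big)\Big)\le e^{1-i/2}.
\]
So $e^{-f}$ is integrable, and we let $Z$ have density proportional to it. Since $|f(z+v)-f(z)|\le\|v\|_D$, the noise $Z$ is admissible. Since $f(z)\le\|z\|^2/(2\sigma^2)$, the normalizing constant is at least $(2\pi\sigma^2)^{d/2}$. Hence $\Pr[Z\in S_i]\le e^{1-i/2}$, and $\E\|u(Z)\|_D\lesssim1$.

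For $v\in D$, comparing $u(z)$ with $u(z)+sv$ as $s\downarrow0$ gives $\ip{z-u(z)}{v}\le\sigma^2$. As $D\subseteq RB_2^d$, it follows that $h_D(z)\le\sigma^2+R^2\|u(z)\|_D$. We take expectations and use $R\lesssim w(K)$.
\end{proof}

To prove \eqref{eq:global}, we also have to remove the sampling term of Corollary~\ref{cor:main}. We split $K$ into orthogonal pieces so that the pieces of large dimension have small diameter.

\begin{proof}[Proof of \eqref{eq:global}]
Translate $K$ so that $0\in K$, and write $w:=w(K)$. The noise $Z'$ with density proportional to $e^{-\|z\|/R}$ is admissible, and $\E\|Z'\|^2=d(d+1)R^2$. Apply Corollary~\ref{cor:main} with this $Z'$, the $Z$ of Lemma~\ref{lm:noise}, $t_0:=\lceil1/\eps\rceil$ and $J:=\lceil\log_2(2d^2)\rceil$. We get an unbiased mechanism of cost at most $6/\eps$ with
\begin{equation}\label{eq:base}
\E\|Y\|^2\lesssim w^2\log(2d)+R^2\log^2(2d).
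\end{equation}

Let $m\ge0$ be the least integer with $2^{2^m}\ge d$. For $0\le i<m$, Sudakov's inequality gives a cover of $K$ by at most $2^{2^i}$ balls of radius $\lesssim2^{-i/2}w$. Let $V_i$ be the span of the centers of covers $0,\ldots,i$, and let $V_{-1}:=\{0\}$ and $V_m:=\R^d$. For $0\le i\le m$, let $K_i$ be the orthogonal projection of $K$ onto $V_i\cap V_{i-1}^\perp$. This subspace has dimension at most $2^{2^i+1}$. The set $K_i$ has Gaussian width at most $w$ and diameter $\lesssim2^{-i/2}w$.

Applying \eqref{eq:base} to $K_i$ gives an unbiased estimate $Y_i$ of the corresponding projection of $\mu(P)$, with $\E\|Y_i\|^2\lesssim2^iw^2$. If $K_i=\{0\}$, we take $Y_i=0$. Now pick one index $i$ with probability $\pi_i$ proportional to $2^{i/2}$, and output $Y_i/\pi_i$. This mechanism is unbiased and has cost at most $6/\eps$. Its output has second moment
\[
\lesssim w^2\Big(\sum_{i=0}^m2^{i/2}\Big)^2\lesssim w^2\log(2d).
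\]

Finally, let $\lambda:=Cw^2\log(2d)/\alpha^2$ for a large constant $C$. If $\lambda\ge1$, average $\lceil\lambda\rceil$ independent runs on disjoint records. If $\lambda<1$, make one run with probability $\lambda$ and divide its output by $\lambda$; otherwise read nothing and output $0$. In both cases the error is at most $\alpha$ and the cost is at most $12\lambda/\eps$.
\end{proof}

The upper bound in \eqref{eq:local} uses Lemma~\ref{lm:telescope} with a different biased mechanism. We defer its proof to Appendix~\ref{app:local}.

\section{Lower Bound on the Second Moment of the Sample Size}

In this section we prove Theorem~\ref{thm:second}. As in~\cite{NT24}, we bound the variance of the output in each direction, and conclude that a multiple of its covariance ellipsoid contains a translate of $K$. The new difficulty is that $N$ is unbounded and may depend on the records. We start with a form of group privacy. It applies to any event contained in $\{N\le t\}$, and also to the event $\{N>t\}$.

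\begin{lemma}\label{lm:ratio}
Let $\mech$ be $\eps$-differentially private, and let $S$ be a set of transcripts whose probability depends only on the first $t$ records. If $P$ and $P'$ are at total variation distance at most $\theta$, then $\Pr_{P'}[\omega\in S]\le e^{2\eps\theta t}\Pr_P[\omega\in S]$.
\end{lemma}

\begin{proof}
Change the distribution of the first $t$ records from $P$ to $P'$, one record at a time. At one such step, let $f(x)$ be the probability of $S$ given that the record being changed equals $x$. Privacy gives $\sup f-\inf f\le(e^\eps-1)\inf f\le2\eps\inf f$. Therefore $\E_{P'}f\le(1+2\eps\theta)\E_Pf$.
\end{proof}

\begin{lemma}\label{lm:direction}
Let $\mech$ be as in Theorem~\ref{thm:second}, and suppose that $\nu^2:=\E_PN^2<\infty$. For all $x\in K$ and $u\in\R^d$,
\[
|\ip{u}{x-\mu(P)}|\le2\eps\nu\sqrt{\operatorname{Var}_P\ip{u}{Y}}.
\]
\end{lemma}

\begin{proof}
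For $\theta\in[0,\frac12]$, let $P_\theta:=(1-\theta)P+\theta\delta_x$. Let $Q_\theta$ be the law of the transcript under $P_\theta$, and write $\E_\theta$ and $\Pr_\theta$ accordingly. Let $W:=\ip{u}{Y-\mu(P)}$. Then $\E_\theta W=\theta\ip{u}{x-\mu(P)}$. Since the error is finite, so is $B:=\sup_\theta\E_\theta W^2$.

The function $g_t(\theta):=\E_\theta[W;N=t]$ is a polynomial in $\theta$. Indeed, $P_\theta^t$ expands into $2^t$ product measures, and $W\mathbf 1_{N=t}$ is integrable under each of them because it is integrable under $P_{1/2}^t$. Let $Q_\theta^i$ be the law of the transcript when the $i$-th record is $x$ and the others are drawn from $P_\theta$. Since $\frac{d}{d\theta}P_\theta=(\delta_x-P_\theta)/(1-\theta)$,
\[
g_t'(\theta)=\frac1{1-\theta}\sum_{i=1}^t\E_\theta\Big[W\Big(\frac{dQ^i_\theta}{dQ_\theta}-1\Big);N=t\Big].
\]
Under either privacy assumption,
\[
\E_\theta\Big[\Big(\frac{dQ^i_\theta}{dQ_\theta}-1\Big)^2;N=t\Big]\le4\eps^2\Pr\nolimits_\theta[N=t].
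\]
For pure privacy, this holds because the density lies in $[e^{-\eps},e^\eps]$. For a non-adaptive zCDP mechanism, condition on $N=t$. Then \eqref{eq:zcdp} with $s=1$ bounds the $\chi^2$-divergence on neighboring inputs by $e^{\eps^2}-1\le4\eps^2$, and this divergence is jointly convex. By the Cauchy--Schwarz inequality, for any finite set $I$ of nonnegative integers,
\begin{equation}\label{eq:derivative}
\sum_{t\in I}|g_t'(\theta)|\le\frac{2\eps}{1-\theta}\sqrt{\E_\theta[N^2;N\in I]\ \E_\theta W^2}.
\end{equation}

Fix an integer $T\ge2$, and let $\theta<1/T$. We split $\E_\theta W-\E_0W$ according to the value of $N$. By \eqref{eq:derivative} at $0$, the range $N\le T$ contributes at most $2\eps\nu\theta\sqrt{\E_0W^2}+o(\theta)$ in absolute value.

For the remaining ranges, note that for $\theta'\le\theta$ and $t\le1/\theta$,
\[
\Pr\nolimits_{\theta'}[N=t]\le e^2\Pr\nolimits_0[N=t],\qquad
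\Pr\nolimits_\theta[N>1/\theta]\le e^2\Pr\nolimits_0[N>1/\theta].
\]
This is trivial for a non-adaptive mechanism, and otherwise follows from Lemma~\ref{lm:ratio}. Integrating \eqref{eq:derivative} over $[0,\theta]$, we see that the range $T<N\le1/\theta$ contributes $O\big(\theta\sqrt{B\,\E_0[N^2;N>T]}\big)$. By Cauchy--Schwarz, the range $N>1/\theta$ contributes $O\big(\sqrt{B\Pr_0[N>1/\theta]}\big)$, which is $o(\theta)$ because $\nu<\infty$. We divide by $\theta$, let $\theta\to0$, and then let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We may assume that $\nu^2:=\E_PN^2$ is finite. Let $\Sigma$ be the covariance matrix of $Y$ under $P$. Lemma~\ref{lm:direction} compares support functions, and shows that $K-\mu(P)\subseteq2\eps\nu\,\Sigma^{1/2}B_2^d$. Hence $\Gamma_p(K)^2\le4\eps^2\nu^2\tr_{p/2}(\Sigma)$. Jensen's inequality for the $\ell_{p/2}$ norm gives $\tr_{p/2}(\Sigma)\le\err_p(\mech,P)^2$.
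\end{proof}

\section{Lower Bound for Pure Differential Privacy}

In this section we prove the lower bound in \eqref{eq:local}. We use a standard consequence of the Donsker--Varadhan formula, familiar from adaptive data analysis~\cite{RZ16}. Let $\pi_0$ be the standard Gaussian measure or the uniform measure on sign vectors. Then, for every probability measure $\pi$ with a mean,
\begin{equation}\label{eq:dv}
\|\mu(\pi)\|^2\le2\KL(\pi\,\|\,\pi_0).
\end{equation}
Indeed, $\ip{v}{\mu(\pi)}\le\KL(\pi\,\|\,\pi_0)+\frac12\|v\|^2$ for all $v$, and we can take $v=\mu(\pi)$.

\begin{lemma}\label{lm:width}
If an unbiased sequential $\eps$-differentially private mechanism has error at most $\alpha$ and cost $n$, then $n\ge k(K,\alpha)/(8\eps)$.
\end{lemma}

\begin{proof}
Fix $r\ge\alpha$, a point $x\in\bar K$, and a finite set $T\subseteq\bar K\cap(x+rB_2^d)$. For each $v\in T\cup\{x\}$, choose a distribution $P^v$ on $K$ with mean $v$. Let $\theta:=\alpha/r$, and let $Q_v$ be the law of the transcript under $(1-\theta)P^x+\theta P^v$. By Lemma~\ref{lm:ratio}, $dQ_v/dQ_x\le e^{2\eps\theta N}$. Therefore $\KL(Q_v\,\|\,Q_x)\le2\eps\theta n$.

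Draw $G$, let $V\in T$ maximize $\ip{G}{V}$, and draw $\omega$ from $Q_V$. The mutual information between $G$ and $\omega$ is at most $\max_v\KL(Q_v\,\|\,Q_x)$. Applying \eqref{eq:dv} to the posterior of $G$ gives $\E\|\E[G\mid\omega]\|^2\le4\eps\theta n$.

Unbiasedness gives $\E[Y-x\mid G]=\theta(V-x)$, and so $\E\|Y-x\|^2\le\alpha^2+\theta^2r^2=2\alpha^2$. Thus
\[
\theta\,w(T)=\E\ip{G}{Y-x}=\E\ip{\E[G\mid\omega]}{Y-x}\le\sqrt{8\eps\theta n\alpha^2}.
\]
This rearranges to $w(T)^2\le8\eps n\alpha r$. We take the supremum over $T$, $x$ and $r$.
\end{proof}

The other term of the lower bound does not use privacy. It is a form of Wolfowitz's inequality, which we prove directly in order to avoid regularity assumptions.

\begin{lemma}\label{lm:sampling}
If an unbiased sequential mechanism has error at most $\alpha$ and cost $n$, then $n\ge R^2/(16\alpha^2)$.
\end{lemma}

\begin{proof}
Take $x,x'\in K$ at distance $R$, and let $P_\theta$ give them probabilities $\frac12+\theta$ and $\frac12-\theta$. Let $Q_\theta$ be the joint law of the records read and the output. By Wald's identity,
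\[
\int\big(\sqrt{dQ_\theta}-\sqrt{dQ_0}\big)^2\le\KL(Q_\theta\,\|\,Q_0)=\E_\theta N\cdot\KL(P_\theta\,\|\,P_0)\le4\theta^2n.
\]
Let $W:=\ip{x-x'}{Y-\mu(P_0)}/R$. By Cauchy--Schwarz,
\[
\theta^2R^2=(\E_\theta W-\E_0W)^2\le2(\E_\theta W^2+\E_0W^2)\cdot4\theta^2n\le8\theta^2n(2\alpha^2+\theta^2R^2).
\]
We divide by $\theta^2$ and let $\theta\to0$.
\end{proof}

Lemmas~\ref{lm:width} and~\ref{lm:sampling} together give the lower bound in \eqref{eq:local}.

\section{Lower Bounds for Histograms, Moment Tensors, and Marginals}

In this section we prove Theorems~\ref{thm:tensor} and~\ref{thm:hist}. We work with the \emph{cell domain}
\[
K_{m,U}:=\{e_b\otimes u:\ b\in\{1,\ldots,m\},\ u\in U\},
\]
where $U$ is a finite set of unit vectors in $\R^r$. We call $b$ the cell of the record $e_b\otimes u$.

\subsection{A Lower Bound from Many Scales}

Fix a prior on distributions over $U$. We require that the mean $\xi$ of a distribution drawn from this prior satisfies $\E\|\xi\|^2\ge\frac13$. For a probability vector $(p_1,\ldots,p_m)$, consider the following experiment. Draw $P_1,\ldots,P_m$ independently from the prior, and let $\xi_1,\ldots,\xi_m$ be their means. Run the mechanism on i.i.d.\ records $e_b\otimes u$, where $b$ is chosen with probability $p_b$ and then $u\sim P_b$. We measure what the transcript reveals about cell $b$ by
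\[
\phi_b:=\E\big\|\E[\xi_b\mid\omega]\big\|^2.
\]

\begin{lemma}\label{lm:scales}
Let $\mech$ be an unbiased sequential mechanism on $K_{m,U}$ of cost at most $n$. Suppose that there are $\tau\in(0,n]$ and $\gamma>0$ such that, for every probability vector and every $b$ with $p_b>0$,
\begin{equation}\label{eq:cell}
\phi_b\le12\Big(\E\big[\min\{Np_b/\tau,1\}^2\big]+\gamma\Big).
\end{equation}
If $\Lambda:=\min\{1/\gamma,\ m\tau/n\}$ exceeds a large enough absolute constant, then $\err(\mech)^2\gtrsim\frac\tau n\log\Lambda$.
\end{lemma}

\begin{proof}
We may assume that the error is finite. Let $Y_b\in\R^r$ be the $b$-th block of the output. Given $P_1,\ldots,P_m$, its mean is $p_b\xi_b$. Therefore
\[
\frac{p_b}{3}\le\E\ip{\xi_b}{Y_b}=\E\ip{\E[\xi_b\mid\omega]}{Y_b}\le\sqrt{\phi_b\,\E\|Y_b\|^2},
\]
and
\begin{equation}\label{eq:onecell}
\E\|Y_b-p_b\xi_b\|^2=\E\|Y_b\|^2-p_b^2\,\E\|\xi_b\|^2\ge p_b^2\Big(\frac1{9\phi_b}-1\Big).
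\end{equation}

Let $J:=\lfloor\frac14\log_2\Lambda\rfloor$. For $J<j\le2J$, set $t_j:=2^jn$ and $\pi_j:=\tau/t_j$. Note that $\pi_j\le2^{-j}\le1/(2J)$. We give probability $\pi_j$ to each of
\[
m_j:=\Big\lfloor\frac1{J\pi_j}\Big\rfloor\ge\frac1{2J\pi_j}
\]
cells, and put the remaining probability on one more cell. This uses at most $1+4^Jn/\tau\le\Lambda n/\tau\le m$ cells.

Let $\psi_j:=12(\E[\min\{N/t_j,1\}^2]+\gamma)$. By \eqref{eq:cell}, this bounds $\phi_b$ for the cells of probability $\pi_j$. For large $\Lambda$ we have $\psi_j\le12(2^{-j}+1/\Lambda)\le\frac1{18}$. Summing \eqref{eq:onecell} over the cells, and using Cauchy--Schwarz, we get
\[
\err(\mech)^2\ge\sum_j\frac{m_j\pi_j^2}{18\psi_j}\ge\frac{\tau}{36J}\sum_j\frac1{t_j\psi_j}\ge\frac{\tau J}{36\sum_jt_j\psi_j}.
\]
Because the $t_j$ double, $\sum_j\min\{N^2/t_j,\,t_j\}\le4N$ for every value of $N$. Also $\gamma\sum_jt_j\le2\cdot4^Jn/\Lambda\le2n$. Hence $\sum_jt_j\psi_j\le72n$, and the lemma follows.
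\end{proof}

\subsection{Information about a Single Cell}

We now verify \eqref{eq:cell} for each of the three privacy definitions.

\begin{lemma}\label{lm:cell-pure}
Let $U=\{e_1,\ldots,e_r\}$ with $r\ge2$, and let each $P_b$ be a point mass at a uniformly random element of $U$. An $\eps$-differentially private mechanism satisfies \eqref{eq:cell} with $\tau=\log(r)/(4\eps)$ and $\gamma=r^{-1/2}$.
\end{lemma}

\begin{proof}
Changing $\xi_b$ changes the distribution of a record by at most $p_b$ in total variation. By Lemma~\ref{lm:ratio}, every value of $\xi_b$ has posterior probability at most $e^{2\eps p_bN}/r$. The quantity $\|\E[\xi_b\mid\omega]\|^2$ is the sum of the squared posterior probabilities, so it is at most $r^{-1/2}$ when $Np_b\le\tau$. Hence $\phi_b\le r^{-1/2}+\Pr[Np_b>\tau]$.
\end{proof}

For concentrated privacy we bound information by group privacy, as in~\cite{BS16}. We do this separately for each dyadic range of $N$.

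\begin{lemma}\label{lm:cell-cdp}
Let $U=\{\pm r^{-1/2}\}^r$, and let each $P_b$ be a point mass at a uniformly random element of $U$. An $\frac{\eps^2}{2}$-zCDP mechanism satisfies \eqref{eq:cell} with $\tau=\sqrt r/\eps$ and $\gamma=r^{-1/2}$.
\end{lemma}

\begin{proof}
Write $p:=p_b$, $T:=\tau/p$ and $z:=\sqrt r\,\xi_b$. Let $\mathcal G$ consist of the cells of all records, together with the $\xi_{b'}$ for $b'\ne b$. Given $\mathcal G$, the vector $z$ is uniform on $\{\pm1\}^r$ and determines the input. Let $F:=\E[z\mid\omega,\mathcal G]$. By Jensen's inequality, $r\phi_b\le\E\|F\|^2$. Also $F=0$ on the event $N=0$.

Fix $t\in\{1,2,4,\ldots\}$. Let $\omega_t$ equal $\omega$ if $N\le t$, and a blank symbol otherwise. Its law depends only on the first $t$ records. Let $g$ be the number of these records that lie in cell $b$, and let $\rho:=\eps^2g^2/2$.

Condition on $\mathcal G$. Let $Q_z$ be the law of $\omega_t$ given $z$, let $\bar Q$ be the average of these laws, and let $\iota:=\log\frac{dQ_z}{d\bar Q}(\omega_t)$. The left side of \eqref{eq:zcdp} is convex in $Q'$, so group privacy gives $\E[e^{s(\iota-\rho)}\mid\mathcal G]\le e^{s^2\rho}$ for all $s>0$. When $g\ge1$, it follows that $\Pr[\iota-\rho>y\mid\mathcal G]\le e^{-y^2/(4\rho)}$ for $y>0$. When $g=0$, we have $\iota=0$. In both cases,
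\[
\E[(\iota-\rho)_+\mid\mathcal G]\le\sqrt{\pi\rho}\le2\eps g.
\]

The quantity $\E[\iota\mid\omega_t,\mathcal G]$ is the Kullback--Leibler divergence of the posterior of $z$ from its prior. On the event $A_t:=\{t/2<N\le t\}$ we have $\omega_t=\omega$, so \eqref{eq:dv} gives
\[
\E[\|F\|^2;A_t]\le2\E[\iota;A_t]\le\eps^2\E[g^2;A_t]+4\eps\E g\le2\eps^2t^2p^2\Pr[A_t]+6\eps tp.
\]
In the last step we used $g^2\le2(tp)^2+2(g-tp)^2$, and that $g$ is binomial with mean $tp$.

We sum over the powers of two $t\le T$. The events $A_t$ then cover $\{1\le N\le T/2\}$. Using $t<2N$ on $A_t$, the identity $\eps pT=\sqrt r$, and $\|F\|^2\le r$, we get
\[
\E\|F\|^2\le8r\,\E[(N/T)^2;N\le T]+12\sqrt r+r\Pr[N>T/2]\le12r\,\E[\min\{N/T,1\}^2]+12\sqrt r.\qedhere
\]
\end{proof}

For approximate privacy we use a stopped version of the fingerprinting argument~\cite{BUV14,DSSUV15}.

\begin{lemma}\label{lm:cell-adp}
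Let $U=\{\pm r^{-1/2}\}^r$, and let each $P_b$ be a product distribution whose mean is uniform in the convex hull of $U$. An $(\eps,\delta)$-differentially private mechanism with $\delta\le\eps/r$ satisfies \eqref{eq:cell} with $\tau=\sqrt r/\eps$ and $\gamma=r^{-1/2}$.
\end{lemma}

\begin{proof}
Here $\E\|\xi_b\|^2=\frac13$. Write $p:=p_b$, $T:=\tau/p$ and $\theta:=\sqrt r\,\xi_b$. Let $F(\omega):=\E[\theta\mid\omega]$, and let
\[
S:=\E[\|F\|^2;N\le T]=\E[\ip{F}{\theta};N\le T].
\]
Let $B_i$ be the event that record $i$ lies in cell $b$. On this event, write the record as $e_b\otimes z_i/\sqrt r$.

The function $f(\theta):=\E[F\mathbf 1_{N\le T}\mid\theta]$ is a polynomial. Differentiating the likelihood of the first $\lfloor T\rfloor$ records gives, for each coordinate $l$,
\[
(1-\theta_l^2)\,\partial_lf_l(\theta)=\sum_{i\le T}\E\big[F_l\,(z_{il}-\theta_l)\mathbf 1_{B_i}\mathbf 1_{N\le T}\mid\theta\big].
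\]
Integration by parts shows that the left side has expectation $2\E[\theta_lf_l(\theta)]$. The event $N<i$ contributes nothing to the $i$-th term, because it is decided before record $i$ is read. Summing over $l$,
\[
2S=p\sum_{i\le T}\E[H_i(\omega)\mid B_i],\qquad H_i(\omega):=\ip{F(\omega)}{z_i-\theta}\mathbf 1_{i\le N\le T}.
\]

Let $\omega'$ be the transcript when record $i$ is replaced by a fresh record. Since $|H_i|\le2r$, applying privacy to the positive and negative parts of $H_i$ gives
\[
\E[H_i(\omega)\mid B_i]\le\E[H_i(\omega')\mid B_i]+2\eps\,\E[|H_i(\omega')|\mid B_i]+4r\delta.
\]
Given $P_1,\ldots,P_m$, the transcript $\omega'$ is independent of record $i$ and has the same law as $\omega$. Given also $B_i$, the coordinates of $z_i-\theta$ are independent and centered, with variance at most $1$. So the first term on the right is $0$, and the second is at most $2\eps\,\E[\|F\|;i\le N\le T]$. Summing over $i$,
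\[
2S\le2\eps p\,\E[N\|F\|;N\le T]+4r\delta\tau\le S+\eps^2p^2\,\E[N^2;N\le T]+4r\delta\tau.
\]
As $\delta\tau\le r^{-1/2}$, we conclude that $\phi_b\le S/r+\Pr[N>T]\le\E[\min\{N/T,1\}^2]+4r^{-1/2}$.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
The upper bound follows from \eqref{eq:global} and $w(K)^2\lesssim\log d$. For the lower bound, let $r:=\lfloor d^{1/4}\rfloor$ and $m:=\lfloor d^{3/4}\rfloor$. The domain contains $K_{m,U}$ with $U=\{e_1,\ldots,e_r\}$. With the parameters of Lemma~\ref{lm:cell-pure}, we have $\tau\le n$ and $\Lambda\gtrsim d^{1/8}$. Lemma~\ref{lm:scales} gives $\err(\mech)^2\gtrsim\log^2(d)/(\eps n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
In this proof, implied constants depend on $\ell$. Let $\lambda:=d^{\ell-1/2}/(\eps n)$, so that $1/c_\ell\le\lambda\le d^{\ell-1}$. By choosing $c_\ell$ small we can assume that $\lambda$, $d$ and $n$ are large.

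For the upper bound, note that $K^{\mathrm{marg}}_{d,\ell}\subseteq K^{\mathrm{ten}}_{2d,\ell}$, and that $x\mapsto x^{\otimes\ell}$ is $\ell$-Lipschitz on the unit ball. Both domains therefore have $R\le2$, $w(K)\lesssim\sqrt d$ and $\Gamma_2(K)\lesssim d^{\ell/2}$. Apply Corollary~\ref{cor:main} as in the proof of Theorem~\ref{thm:ub}, but with $J:=\lceil\log_2\lambda\rceil\lesssim\sqrt d$. The squared error is
\[
\lesssim\frac{J\sqrt d}{\eps n}+\frac{J^2}{n}+\frac{d^\ell}{\lambda\eps^2n^2}\lesssim\frac{\sqrt d}{\eps n}\log\lambda.
\]

For the lower bound, consider the set of tensors $x^{\otimes\ell}$ with $x\in\{\pm d^{-1/2}\}^d$. It is contained in $K^{\mathrm{ten}}_{d,\ell}$. It is also the image of $K^{\mathrm{marg}}_{d,\ell}$ under the $\ell$-th tensor power of the map $(y,y')\mapsto y-y'$, and this tensor power has norm $2^{\ell/2}$.

Let $r$ be the largest power of two that is at most $d/\ell$, and let $h_1,\ldots,h_r$ be the rows of an $r\times r$ Hadamard matrix. For $b=(b_1,\ldots,b_{\ell-1})\in\{1,\ldots,r\}^{\ell-1}$ and $z\in\{\pm1\}^r$, take
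\[
x:=d^{-1/2}(h_{b_1},\ldots,h_{b_{\ell-1}},z,1,\ldots,1).
\]
One fixed block of coordinates of $x^{\otimes\ell}$ equals $d^{-\ell/2}h_{b_1}\otimes\cdots\otimes h_{b_{\ell-1}}\otimes z$. A fixed orthogonal map takes this block to $(r/d)^{\ell/2}\,e_b\otimes z/\sqrt r$. Thus, for either domain, there is a linear map of norm $O(1)$ under which the image of $K$ contains $K_{m,U}$, with $m=r^{\ell-1}$ and $U=\{\pm r^{-1/2}\}^r$.

A mechanism on $K$ now gives a mechanism on $K_{m,U}$: replace each record by a fixed preimage, and apply the linear map to the output. This preserves privacy, cost and unbiasedness, and multiplies the error by $O(1)$. By Lemma~\ref{lm:cell-cdp} or Lemma~\ref{lm:cell-adp}, the new mechanism satisfies \eqref{eq:cell} with $\tau=\sqrt r/\eps\le n$ and $\gamma=r^{-1/2}$. Here $\Lambda\gtrsim\min\{\sqrt d,\lambda\}\ge\lambda^{1/(2\ell)}$. Lemma~\ref{lm:scales} gives squared error $\gtrsim\frac{\sqrt d}{\eps n}\log\lambda$.
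\end{proof}

\appendix

\section{Upper Bound from Local Gaussian Widths}\label{app:local}

Here we prove the upper bound in \eqref{eq:local}, which completes the proof of Theorem~\ref{thm:pure}. Let $\mathcal N(T,r)$ be the least number of balls of radius $r$, with centers in $T$, that cover $T$. We first construct a biased mechanism. It refines its estimate by repeated use of the exponential mechanism~\cite{MT07}, in the spirit of the multiscale mechanisms of~\cite{HT10,BBNS19}.

\begin{lemma}\label{lm:biased}
Let $s\ge2$ and $\beta>0$, and suppose that $\log\mathcal N(D,r)\le s\beta/r$ for all $r\ge\beta$. If $t\ge16s\log_2(s)/\eta$, then there is an $\eta$-differentially private mechanism $\mech$ on $K^t$ with $\E\|\mech(X)-\mu(X)\|^2\lesssim\beta^2\log^2s$ for all $X$.
\end{lemma}

\begin{proof}
Let $m:=\lfloor\log_2s\rfloor$ and $r_i:=2^{-i}$, and fix $c_0\in\bar K$. For $0\le i<m$, take a $\beta$-net $F_i\subseteq r_iD$ of $r_iD$ of size at most $e^{sr_i}$. In round $i$, give each $y\in F_i$ the score
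\[
g_i(y):=\min\{a\ge0:\ \mu(X)-c_i-y\in aD+(i+1)\beta B_2^d\}.
\]
Choose $y$ with probability proportional to $e^{-8sg_i(y)}$, and set $c_{i+1}:=c_i+y$. The output is $c_m$. The scores are finite, because $\mu(X)-c_i-y$ lies in the span of $D$. Changing one record changes each score by at most $1/t$. Each round is therefore $(16s/t)$-differentially private, and the mechanism is $\eta$-differentially private.

Let $E_i$ be the event that $\mu(X)-c_i\in r_iD+i\beta B_2^d$. The event $E_0$ always holds. If $E_i$ holds, then some $y\in F_i$ has score $0$. The chosen score then exceeds $r_{i+1}$ with probability at most $e^{sr_i}e^{-4sr_i}$, and otherwise $E_{i+1}$ holds.

Let $I\le m$ be the largest index such that $E_0,\ldots,E_I$ all hold. We have shown that $\Pr[I=i]\le e^{-3sr_i}$ for $i<m$. The steps from round $I$ onward have total length at most $2r_IR$, so $\|\mu(X)-c_m\|\le3r_IR+m\beta$. The hypothesis gives $\mathcal N(D,2s\beta)=1$, and so $R\le2s\beta$. Since $1\le sr_m<2$,
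\[
\E\|\mu(X)-c_m\|^2\lesssim\beta^2\Big(m^2+\sum_{i<m}(sr_i)^2e^{-3sr_i}\Big)\lesssim\beta^2m^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:local}]
Write $k:=k(K,\alpha)$ and $L:=\log(2d+dR/\alpha)$. If $\alpha\ge R$, then $k=w(K)^2/\alpha^2$, and the claim follows from \eqref{eq:global}. Assume that $\alpha<R$. Taking $r=R$ in the definition of $k$ gives $k\gtrsim R/\alpha$. The bound $w(K,r)\le\sqrt d\min\{r,R\}$ gives $k\le dR/\alpha$.

Since $w(K,r)$ is nondecreasing in $r$, we have $w(K,r)^2\le k\alpha(r+\alpha)$ for all $r>0$. Applying Sudakov's inequality inside each ball of a cover at radius $2r$ gives
\[
\log\mathcal N(\bar K,r)\le\log\mathcal N(\bar K,2r)+\frac{Cw(K,2r)^2}{r^2}.
\]
We iterate this inequality and use $\mathcal N(D,2r)\le\mathcal N(\bar K,r)^2$ to get
\[
\log\mathcal N(D,r)\lesssim k\Big(\frac\alpha r+\frac{\alpha^2}{r^2}\Big).
\]
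Thus, for each $j\ge0$, the hypothesis of Lemma~\ref{lm:biased} holds with $\beta_j:=2^{-j/2}\alpha$ and $s_j:=C'2^jk$, where $C'$ is a large constant.

Let $J:=\lceil\log_2(2d^2)\rceil$ and $t_0:=\lceil C''kL/\eps\rceil$, where $C''$ is a larger constant. For $j<J$ we have $\log s_j\lesssim L$. Lemma~\ref{lm:biased} therefore gives an $\frac\eps2$-differentially private mechanism $\mech_j$ on $t_j=2^jt_0$ records with $2^je_j^2\lesssim\alpha^2L^2$. For the last level take $\mech_J(X):=\mu(X)+2Z'/(\eps t_J)$, where $Z'$ has density proportional to $e^{-\|z\|/R}$. Then $2^Je_J^2\lesssim R^2/(\eps t_0)^2\lesssim\alpha^2$.

Lemma~\ref{lm:telescope} now gives an unbiased mechanism with cost at most $3t_0$ and squared error $\lesssim R^2/t_0+\alpha^2L^4$. Averaging $O(R^2/(\alpha^2t_0)+L^4)$ independent runs on disjoint records reduces the error to $\alpha$. The total cost is $\lesssim R^2/\alpha^2+kL^5/\eps$.
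\end{proof}

\end{document}
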